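# SHARP INERTIA AND RELAXATION CONDITIONS FOR SOLVING THE SPLIT FEASIBILITY PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Split feasibility problem; Hilbert spaces; Multi-step inertia; Self-adaptive step size; Strong convergence

**ABSTRACT**

We study a self-adaptive inertial method for a strongly monotone, Lipschitz variational inequality over the solution set of a consistent split feasibility problem. A theorem of Tran and Nguyen requires the inertial terms to be $o(\alpha_k)$, where $\alpha_k$ is the descent parameter. We allow any finite number of inertial terms, whose coefficients vary arbitrarily in a set $\Theta$ satisfying a stability and positivity condition. We identify a critical relaxation $\Lambda(\Theta)$. Below it, the method converges strongly with no control on the size of the inertial terms. Above it, the method can diverge. For relaxation strictly between $\Lambda(\Theta)$ and $2$, inertial terms of size $o(\sqrt{\alpha_k})$ suffice, while size $O(\sqrt{\alpha_k})$ does not. The general counterexamples use finitely many constraints, activated periodically. For boxes of nonnegative coefficients, we compute $\Lambda(\Theta)$ in closed form and prove sharpness already for the classical problem with two sets.

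## 1. Introduction

Consider real Hilbert spaces $H,H_1,\dots,H_N$, nonempty closed convex sets $C_j\subseteq H_j$, and bounded linear operators $F_j:H\to H_j$. We seek a point of
$$\Gamma:=\{x\in H: F_jx\in C_j,\ j=1,\dots,N\},\tag{SFP}$$
which is assumed nonempty. The case $N=2$, $H_1=H$, $F_1=I$ is the split feasibility problem of Censor and Elfving [1]. We call it the *two-set problem*. Given a $\nu$-strongly monotone, Lipschitz continuous map $A:H\to H$, we denote by $x^*$ the unique solution of
$$x^*\in\Gamma,\qquad \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in\Gamma.\tag{VIP}$$

Byrne's CQ algorithm [2] requires $\|F_2\|$, and the self-adaptive step of López et al. [3] removes this requirement. Tran and Nguyen [4] combine such steps with Yamada's descent term $-\alpha_kAx^k$ [5] and two inertial terms of opposite signs. Their strong convergence theorem imposes the *on-line rule*
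$$|\theta_{i,k}|\,\|x^{k+1-i}-x^{k-i}\|\le\eta_k\quad\text{for all }i,k\tag{1}$$
on the inertial coefficients $\theta_{i,k}$, with $\eta_k=o(\alpha_k)$. Inertia is then only a negligible error.

Several results avoid such a rule. For one inertial term, Alvarez and Attouch [6] proved weak convergence of the proximal method for nondecreasing coefficients in $[0,\tau]$, $\tau<1/3$. With a relaxation $\lambda$, the bound becomes $\lambda(1-\tau+2\tau^2)<2(1-\tau)^2$; see [7], [8]. Cortild and Peypouquet [9] test the tightness of such bounds on rotations. For two inertial terms, Iyiola and Shehu [10] give sufficient conditions for weak convergence of a proximal method. Okeke, Adamu and Okorie [11] obtain strong convergence for the two-set problem without an on-line rule. Combettes and Glaudin [12] allow longer memory under a summability condition on the iterates.

We treat any finite memory, with coefficients varying arbitrarily in an *admissible* set $\Theta$ (Definition 2.1). Let $\lambda$ bound the total relaxation of the constraint steps. Under Assumption 3.1, we prove the following.

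- If $\lambda<\Lambda(\Theta)$, strong convergence needs no on-line rule. If $\lambda<2$, rule (1) with $\eta_k=o(\sqrt{\alpha_k})$ is enough (Theorem 3.1).
- If $\lambda>\Lambda(\Theta)$, the iterates can be unbounded, and even $\eta_k=O(\sqrt{\alpha_k})$ does not ensure convergence to $x^*$ (Theorem 3.2). These examples use several periodically activated sets.
- For $\Theta=\prod_i[0,\tau_i]$ with $\sum_i\tau_i<1$, the threshold is explicit and is sharp for the two-set problem (Proposition 3.2 and Theorem 3.3). At $\lambda=1$ the condition reads $\sum_i(2i+1)\tau_i<1$.
- For the coefficient set $[0,\tau]\times[-\mu,0]$ of [4], with $\mu>0$ and $\lambda<2$, the tolerance $o(\sqrt{\alpha_k})$ is sufficient if and only if $\tau+\mu<1$ (Proposition 3.3).

The weights $G_k$ below extend the one-step weights of Attouch and Cabot [7], and related weights appear in [12]. The Lyapunov function uses Willems' available storage [13]; see [14] for control methods in the analysis of algorithms. Fitting a problem to a prescribed orbit, as in Theorem 3.3, follows the interpolation viewpoint of [15].

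## 2. Preliminaries

The letters $K,c$ denote positive constants that do not depend on iteration indices and may change from line to line. For $w\in H$, put $r_j(w)=(I-P_{C_j})F_jw$ and
$$g_j(w)=\frac{\|r_j(w)\|^2}{\|F_j^*r_j(w)\|^2}F_j^*r_j(w),$$
with $g_j(w)=0$ if the denominator vanishes.

**Lemma 2.1** (cf. [3])**.** For $w\in H$ and $x\in\Gamma$, we have $\langle g_j(w),w-x\rangle\ge\|g_j(w)\|^2$ and $\|r_j(w)\|\le\|F_j\|\|g_j(w)\|$.

*Proof.* The projection inequality gives $\langle F_j^*r_j,w-x\rangle\ge\|r_j\|^2$. In particular, $F_j^*r_j=0$ forces $r_j=0$. Otherwise $\|g_j\|=\|r_j\|^2/\|F_j^*r_j\|$, and both claims follow. ∎

The next lemma is the standard invariant cone argument.

**Lemma 2.2.** Let $U$ be a linear map on a finite-dimensional real space, with spectral radius greater than $1$. There are a norm, a cone $\mathcal K\ne\{0\}$, and numbers $r>1$, $\varepsilon_0>0$ such that
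$$(U+E)\zeta\in\mathcal K,\qquad\|(U+E)\zeta\|\ge r\|\zeta\|\qquad(\zeta\in\mathcal K,\ \|E\|\le\varepsilon_0).$$

*Proof.* Split the space into the invariant subspaces belonging to eigenvalues of modulus $>1$ and $\le1$. Choose norms on them with $\|U\zeta_+\|\ge r_+\|\zeta_+\|$ and $\|U\zeta_-\|\le r_-\|\zeta_-\|$, where $1<r_-<r_+$. Take the maximum of these norms, $\mathcal K=\{\|\zeta_-\|\le\|\zeta_+\|\}$, $\varepsilon_0=(r_+-r_-)/2$ and $r=r_+-\varepsilon_0$. ∎

Fix $m\ge1$. For a sequence $\theta_k=(\theta_{1,k},\dots,\theta_{m,k})$, $k\ge1$, define the response to an impulse at time $l\ge1$ by
$$\pi(n,l)=0\ \ (n<l),\qquad\pi(l,l)=1,\qquad\pi(n,l)=\sum_{i=1}^m\theta_{i,n}\pi(n-i,l)\ \ (n>l).$$
Its total and its tails are $G_l=\sum_n\pi(n,l)$ and $h(k,l)=\sum_{n>k}\pi(n,l)$.

**Definition 2.1.** A nonempty bounded set $\Theta\subset\mathbb R^m$ is *admissible* if there are $K,c>0$ and $\rho\in(0,1)$ such that every sequence in $\Theta$ satisfies $|\pi(n,l)|\le K\rho^{n-l}$ and $G_l\ge c$. For a finitely supported real sequence $f$, put
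$$Q_\lambda(f)=\sum_kG_k\Big[\Big(\frac2\lambda-G_k\Big)f_k^2-2\sum_{l<k}h(k,l)f_kf_l\Big].$$
The *critical relaxation* $\Lambda(\Theta)$ is the supremum of those $\lambda>0$ for which $Q_\lambda(f)\ge0$ for all $f$ and all sequences in $\Theta$.

The kernel $h(k,l)$ decays exponentially in $k-l$, and $c\le G_k\le K$. Hence $0<\Lambda(\Theta)<\infty$. Replacing products by inner products defines $Q_\lambda$ on $H$-valued sequences. Taking orthonormal coordinates shows that this preserves nonnegativity.

The number $\pi(n,l)$ is a sum over increasing paths from $l$ to $n$, in which a jump of length $i$ landing at $k$ contributes the factor $\theta_{i,k}$. Separating the first jump gives, whenever $\pi$ decays exponentially,
$$\pi(n,l)=\sum_i\theta_{i,l+i}\pi(n,l+i)\ \ (n>l),\qquad G_l=1+\sum_i\theta_{i,l+i}G_{l+i}.\tag{2}$$

## 3. Main results

### 3.1. Algorithm and convergence

**Assumption 3.1.**

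- **(C1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
- **(C2)** $e^k\in H$ and $\|e^k\|=o(\alpha_k)$.
- **(C3)** $\theta_k\in\Theta$ for all $k$, where $\Theta$ is admissible.
- **(C4)** $\lambda_{j,k}\ge0$, and there are $\lambda,\underline\lambda>0$ and $L\in\mathbb N$ such that, for large $k$, $\sum_j\lambda_{j,k}\le\lambda$ and $\max_{k\le n<k+L}\lambda_{j,n}\ge\underline\lambda$ for each $j$.

The parameters may depend on the iterates, since the proofs concern one fixed run.

**Algorithm 3.1.** Choose $x^{1-m},\dots,x^1\in H$ and write $d^k=x^k-x^{k-1}$. For $k=1,2,\dots$:

**Step 1.** Form $p^k=\sum_{i=1}^m\theta_{i,k}d^{k+1-i}$ and $w^k=x^k-\alpha_kAx^k+p^k+e^k$.

**Step 2.** Form $v^k=\sum_{j=1}^N\lambda_{j,k}g_j(w^k)$.

**Step 3.** Set $x^{k+1}=w^k-v^k$.

**Remark 3.1.** In the notation of [4], the algorithm given there is the case $m=N=2$ with
$$\lambda_{1,k}=\xi_k\beta(b_1+\tilde b_{1,k})(c_1+\tilde c_{1,k}),\qquad\lambda_{2,k}=\xi_k(1-\beta)(b_2+\tilde b_{2,k})(c_2+\tilde c_{2,k}).$$
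Its inertial terms can be absorbed into $e^k$, leaving $\Theta=\{0\}$ and $\Lambda(\Theta)=2$. Thus Theorem 3.1 below contains [4, Theorem 3.1] whenever $\limsup_k(\lambda_{1,k}+\lambda_{2,k})<2$.

Such a bound is missing from the statement in [4], but it is needed. Take $H=\mathbb R$, $F_2=A=I$, $C_1=C_2=\{0\}$, no inertia, $b_j=c_j=1.9$, $\tilde b_{j,k}=\tilde c_{j,k}=0$ and $\xi_k=0.9$. Then $x^{k+1}=-2.249(1-\alpha_k)x^k$, which diverges for $x^1\neq0$.

Put $b^k=\alpha_kAx^k-e^k$, $f^k=v^k+b^k$ and $D_k=\sum_{i=1}^m\|d^{k+1-i}\|^2$. Then
$$d^{k+1}=p^k-f^k.\tag{3}$$
Let $y^k$ be the limit of the sequence obtained by continuing (3) from time $k$, with the same coefficients and with $f^n=0$ for $n\ge k$. Set $z^k=y^k-x^k-p^k$. For $l\ge s$, put
$$u_s^l=\sum_{l-s<i\le m}\theta_{i,l}d^{l+1-i}.$$
Then $\|u_s^l\|\le K\sqrt{D_s}$, and $u_s^l=0$ for $l\ge s+m$.

**Lemma 3.1.** For any sequence satisfying (3) and (C3), the points $y^k$ exist. For $k\ge s$,
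$$d^{k+1}=\sum_{l=s}^k\pi(k,l)(u_s^l-f^l),\qquad y^k=x^k+\sum_{l\ge k}G_lu_k^l,\qquad y^{k+1}=y^k-G_kf^k,\tag{4}$$
$$\Big\|z^k+\sum_{l=s}^{k-1}h(k,l)f^l\Big\|\le K\rho^{k-s}\sqrt{D_s}.\tag{5}$$
Given $\lambda'>0$, put $q_k=G_k[(2/\lambda'-G_k)\|f^k\|^2+2\langle f^k,z^k\rangle]$. Then, for every $x\in H$,
$$\|y^{k+1}-x\|^2=\|y^k-x\|^2-q_k-2G_k\Big(\langle f^k,x^k+p^k-x\rangle-\frac{\|f^k\|^2}{\lambda'}\Big).\tag{6}$$

*Proof.* From time $s$ onward, the increments with indices at most $s$ enter (3) only through the inputs $u_s^l$. Superposition gives the first identity in (4). Summing it for the continuation from time $k$ gives the existence of $y^k$ and the second identity. The continuations from times $k+1$ and $k$ differ by the response to the single input $-f^k$, which gives the third.

The first increment of the continuation from time $k$ is $p^k$. Summing the later increments yields
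$$z^k=-\sum_{l=s}^{k-1}h(k,l)f^l+\sum_{l=s}^{s+m-1}h(k,l)u_s^l,$$
and (5) follows. Finally, (6) is the expansion of $\|y^k-x-G_kf^k\|^2$. ∎

We work under one of two conditions:

**(A)** $\lambda<\Lambda(\Theta)$.

**(B)** $\lambda<2$, and (1) holds with $\eta_k^2/\alpha_k\to0$.

Fix $\lambda'\in(\lambda,\Lambda(\Theta))$ in case (A), and $\lambda'\in(\lambda,2)$ in case (B).

**Lemma 3.2.** Under Assumption 3.1 and either (A) or (B), there are real numbers $S_k$ with
$$cD_k-o(1)\le S_k\le KD_k,\qquad S_{k+1}-S_k\le q_k-c(\|f^k\|^2+D_k)+o(\alpha_k).$$

*Proof.* For small $\varepsilon>0$, put $\omega_k=\varepsilon(\|f^k\|^2+\|d^{k+1}\|^2)-q_k$. We first construct $S_k'$ with
$$-o(1)\le S_k'\le KD_k,\qquad S'_{k+1}-S'_k\le-\omega_k+o(\alpha_k).\tag{7}$$

*Case (A).* Comparing $\lambda'$ with a larger number below $\Lambda(\Theta)$ shows that $Q_{\lambda'}(f)\ge c\sum\|f^k\|^2$ for finitely supported $f$. Write $\Sigma=\sum_{k=s}^n\|f^k\|^2$. By (5), (4) and Young's convolution inequality,
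$$\sum_{k=s}^nq_k\ge c\Sigma-K\sqrt{D_s\Sigma},\qquad\sum_{k=s}^n\|d^{k+1}\|^2\le K(D_s+\Sigma).$$
For small $\varepsilon$, it follows that $\sum_{k=s}^n\omega_k\le KD_s$ for all $n\ge s$. Define
$$S'_s=\sup_{n\ge s-1}\sum_{k=s}^n\omega_k.$$
Then $0\le S_s'\le KD_s$ and $S'_s\ge\omega_s+S'_{s+1}$, which gives (7).

*Case (B).* Put $\bar\eta_k^2=\sum_{i=0}^m\eta_{k+i}^2$. Rule (1) gives $\|u_s^l\|\le m\eta_l$. By (4), the vectors $y^k-x^k$, $y^{k+1}-x^{k+1}$, $p^k$ and $z^k$ have norms at most $K\bar\eta_k$. The same holds for
$$(G_k-1)f^k=(y^k-x^k)-(y^{k+1}-x^{k+1})-p^k.$$
Since $\lambda'<2$,
$$q_k=G_k\big[(2/\lambda'-1)\|f^k\|^2+\langle f^k,2z^k-(G_k-1)f^k\rangle\big]\ge c\|f^k\|^2-K\bar\eta_k^2.$$
Also $\|d^{k+1}\|\le\|f^k\|+m\eta_k$. So $\omega_k\le K_1\bar\eta_k^2$ for small $\varepsilon$ and some $K_1>0$. The numbers $E_k=\sum_{i=0}^{m-1}(m-i)\eta_{k+i}^2$ tend to zero and satisfy
$$\bar\eta_k^2=(m+1)\eta_k^2+E_{k+1}-E_k.$$
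Hence $S'_k=-K_1E_k$ satisfies (7).

In both cases, let $Z_k=\sum_{i=1}^m(m+1-i)\|d^{k+1-i}\|^2$. Then $Z_{k+1}-Z_k=m\|d^{k+1}\|^2-D_k$, and $S_k=S'_k+\varepsilon Z_k/m$ has the required properties. ∎

Put
$$X_k=\|x^k-x^*\|,\qquad R_k=\sum_j\lambda_{j,k}\|g_j(w^k)\|^2,\qquad V_k=\|y^k-x^*\|^2+S_k.$$
Since $\|y^k-x^k\|\le K\sqrt{D_k}$, we have
$$c(X_k^2+D_k)-o(1)\le V_k\le K(X_k^2+D_k).\tag{8}$$

**Proposition 3.1.** Under the hypotheses of Lemma 3.2, there are $\varepsilon_k\to0$ such that, for large $k$,
$$V_{k+1}\le V_k-c(D_k+R_k)-G_k\alpha_k\psi_k,\qquad\psi_k:=\nu X_k^2+2\langle Ax^*,x^k-x^*\rangle-\varepsilon_k.\tag{9}$$

*Proof.* Lemma 2.1 and the Cauchy–Schwarz inequality give $\langle v^k,w^k-x^*\rangle\ge R_k\ge\|v^k\|^2/\lambda$. We also have $x^k+p^k=w^k+b^k$. Therefore the bracket in (6), with $x=x^*$, is at least
$$(1-\lambda/\lambda')R_k+\langle b^k,x^k-x^*\rangle-K\|b^k\|\big(\|f^k\|+\|b^k\|+\sqrt{D_k}\big).$$
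Lipschitz continuity gives $\|b^k\|\le K\alpha_k(1+X_k)$, and strong monotonicity gives
$$\langle b^k,x^k-x^*\rangle\ge\alpha_k\big(\nu X_k^2+\langle Ax^*,x^k-x^*\rangle\big)-\|e^k\|X_k.$$
Add (6) to the inequality of Lemma 3.2, and absorb the mixed terms by Young's inequality. This yields
$$V_{k+1}\le V_k-c(D_k+R_k)-2G_k\alpha_k\big(\nu X_k^2+\langle Ax^*,x^k-x^*\rangle\big)+o(\alpha_k)(1+X_k^2).$$
As $G_k\ge c$, inequality (9) follows for large $k$. ∎

**Theorem 3.1.** *Suppose that Assumption 3.1 and either (A) or (B) hold. Then every sequence generated by Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Put $\bar\alpha_k=\sum_{n=k}^{k+L-1}\alpha_n$ and fix $\delta>0$. We claim that there is $c_\delta>0$ such that, for large $k$,
$$V_k\ge\delta\quad\Longrightarrow\quad V_{k+L}\le V_k-c_\delta\bar\alpha_k.\tag{10}$$
Otherwise, there are $k_t\to\infty$ with $V_{k_t}\ge\delta$ such that, by (9),
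$$\sum_{n=k_t}^{k_t+L-1}\big[c(D_n+R_n)+G_n\alpha_n\psi_n\big]\le\bar\alpha_{k_t}/t.$$
The sequence $\psi_n$ is bounded below, so $D_n+R_n\to0$ uniformly on these windows. Moreover, each window contains an index $n_t$ with $\psi_{n_t}\le K/t$. Thus $\{x^{n_t}\}$ is bounded, and we may assume $x^{n_t}\rightharpoonup\hat x$.

On the windows, $x^n-x^{n_t}\to0$ and $w^n-x^n\to0$ uniformly. By (C4) and Lemma 2.1, $\operatorname{dist}(F_jx^{n_t},C_j)\to0$ for every $j$. Weak lower semicontinuity gives $\hat x\in\Gamma$, and hence
$$\lim_t\langle Ax^*,x^{n_t}-x^*\rangle=\langle Ax^*,\hat x-x^*\rangle\ge0.$$
Now $\psi_{n_t}\le K/t$ forces $X_{n_t}\to0$. Thus $X_{k_t}\to0$, and (8) contradicts $V_{k_t}\ge\delta$. This proves (10).

By (9), $V_{k+1}\le V_k+K\alpha_k$ for all large $k$. Take $k_0$ large and consider the indices $k_0+tL$. The sum of $\bar\alpha_k$ over these indices diverges, so (10) shows that $V_k<\delta$ at one of them. At all later such indices, $V_k\le2\delta$ by induction. Hence $\limsup_kV_k\le2\delta$. Since $\delta$ is arbitrary, (8) gives $X_k\to0$. ∎

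### 3.2. The critical relaxation

**Proposition 3.2.**

(i) Let $\tau_i\ge0$ and $\sigma=\sum_i\tau_i<1$. Put $P=1-\sigma$, $M=\sum_ii\tau_i$ and $B=P(1-2\sigma)+2M$. Then $\Theta=\prod_i[0,\tau_i]$ is admissible, and
$$\Lambda(\Theta)=2P^2/B.$$
In particular, $\Lambda(\Theta)>1$ if and only if $\sum_i(2i+1)\tau_i<1$.

(ii) If $\tau,\mu\ge0$ and $\tau+\mu<1$, then $[0,\tau]\times[-\mu,0]$ is admissible.

*Proof.* (i) Let bars denote quantities for the constant sequence $(\tau_1,\dots,\tau_m)$. Induction gives $0\le\pi(n,l)\le\bar\pi(n,l)\le\sigma^{(n-l)/m}$ for $n>l$. The generating function of $\bar\pi$ is $(1-\sum_i\tau_iu^i)^{-1}$. Its value and derivative at $u=1$ give $1\le G_l\le1/P$ and
$$\sum_{l<k}h(k,l)\le W:=\sum_{n\ge1}\bar h(l+n,l)=\frac{M}{P^2}-\frac\sigma P.$$
In particular, $\Theta$ is admissible.

We next prove the column bound
$$\sum_{k>l}h(k,l)\le PWG_l.\tag{11}$$
Put $Y_l=\sum_n(n-l)\pi(n,l)-(M/P)G_l$ and $a_{i,l}=\tau_i/P-\theta_{i,l+i}G_{l+i}\ge0$. By (2),
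$$Y_l=\sum_i\theta_{i,l+i}Y_{l+i}-\sum_iia_{i,l},\qquad1-PG_l=P\sum_ia_{i,l}.$$
The sequence $Y_l$ is bounded and $\sigma<1$, so the first identity gives $\sup_lY_l\le0$. It then gives $Y_l\le-\sum_iia_{i,l}$. Therefore
$$\sum_{k>l}h(k,l)-PWG_l=Y_l+1-PG_l\le-\sum_i(i-P)a_{i,l}\le0,$$
which is (11).

Using $2|f_kf_l|\le f_k^2+f_l^2$, $G_k\le1/P$ and (11), we obtain
$$Q_\lambda(f)\ge\Big(\frac2\lambda-\frac1P-2W\Big)\sum_kG_kf_k^2=\Big(\frac2\lambda-\frac B{P^2}\Big)\sum_kG_kf_k^2.$$
Conversely, take the constant coefficient sequence and let $f$ be the indicator of $\{1,\dots,n\}$. Then $Q_\lambda(f)/n\to(2/\lambda-B/P^2)/P$. This proves the formula. The last assertion follows from $2P^2-B=1-\sigma-2M$.

(ii) Induction gives $|\pi(n,l)|\le(\tau+\mu)^{(n-l)/2}$ for $n>l$. By (2), $\{G_l\}$ is the fixed point of a contraction on $\ell^\infty$. This contraction preserves the set of sequences with values in $[1-\mu/(1-\tau),\,1/(1-\tau)]$. The lower endpoint is positive. ∎

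### 3.3. Sharpness of the conditions

In all examples below, $e^k=0$, $0\in\Gamma$ and $A=aI$ with $a>0$. Thus $x^*=0$.

**Theorem 3.2.** *Let $\Theta$ be admissible, $\lambda>\Lambda(\Theta)$ and $c_0>0$. Let $\{\alpha_k\}$ satisfy (C1) and $\alpha_{k+1}/\alpha_k\to1$. There is a problem in $H=\mathbb R^3$, with finitely many constraints, that has two runs satisfying Assumption 3.1 with the following properties:*

*(i) the first run is unbounded;*

*(ii) the second satisfies (1) with $\eta_k=c_0\sqrt{\alpha_k}$, but $\inf_k\|x^k-x^*\|>0$.*

*Proof.* **An expanding map in the plane.** Choose a sequence $\{\theta_k\}\subset\Theta$ and a real sequence $f$, supported in $\{1,\dots,n_0\}$, with $Q_\lambda(f)<0$. A *state* is a tuple $(x^k,\dots,x^{k-m})$. A *rest state* has equal entries and is identified with their common value.

Omit $A$ for now, and start in $\mathbb R^2$ at rest at $\mathbf e_1$. For small $\varepsilon>0$ and $k\le n_0$, successively choose unit vectors $\mathbf n_k$ such that
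$$\langle\mathbf n_k,w^k\rangle=\varepsilon f_k/\lambda,\qquad\mathbf n_k\to\mathbf e_2\quad(\varepsilon\to0).$$
At step $k$, use only the line $\mathbf n_k^\perp$, with weight $\lambda$. This gives $f^k=\varepsilon f_k\mathbf n_k$. The choices are possible because, inductively, $w^k\to\mathbf e_1$ as $\varepsilon\to0$. After step $n_0$, make no corrections.

With $x=0$ and $\lambda'=\lambda$, the bracket in (6) vanishes. Since $D_1=0$, (5) and (6) show that the limit $y$ of this orbit satisfies
$$\|y\|^2=1-\varepsilon^2Q_\lambda(f)+o(\varepsilon^2)>1.$$
Fix such an $\varepsilon$, and with it the lines.

A *stage* consists of $n\ge n_0$ steps with coefficients $\theta_1,\dots,\theta_n$. The stage just described acts linearly on states. As $n\to\infty$, its matrix converges to a map $T$ whose values are rest states, and $T\mathbf e_1=y$. Let $J$ be a reflection with $Jy=\|y\|\mathbf e_1$. Follow this stage by the stage that uses the reflected lines. The limiting map of the pair is $U=JTJT$, and $U\mathbf e_1=\|y\|^2\mathbf e_1$. Apply Lemma 2.2 to $U$.

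**One more constraint.** Write points of $H$ as $x=(t,\xi)\in\mathbb R\times\mathbb R^2$, and impose the lines through the operator $x\mapsto\xi$. Add the constraint
$$F_0x=(t,x),\qquad C_0=\{(s,u)\in\mathbb R\times\mathbb R^3:\|u\|\le s\}.$$
For $x\ne0$, its residual is $\frac12(\|x\|-t)(-1,x/\|x\|)$. Hence
$$g_0(x)=\tfrac12(t-\|x\|,\ \xi).\tag{12}$$
The $\xi$-component therefore evolves linearly and independently of $t$.

A *damping stage* uses $C_0$ with weight $\delta$ at its first step and makes no other correction. A *round* consists of the two line stages followed by $n_1$ damping stages. Without $A$, its action on $\xi$-states tends to $\gamma(\delta)U$ as $n\to\infty$, where $\gamma(\delta)=(1-G_1\delta/2)^{n_1}$.

Put $\delta_2=\min\{\lambda,1/G_1\}$. Choose $n_1$, and then $\delta_1\in(0,\delta_2)$, so that
$$\gamma(\delta_2)(\|U\|+\varepsilon_0)\le\tfrac12,\qquad\gamma(\delta_1)r>1.$$
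Fix $n$ large and restore $A=aI$. For all small $a$, every round with $\delta\in\{\delta_1,\delta_2\}$ acts on $\xi$-states as $\gamma(\delta)(U+E)$ with $\|E\|\le\varepsilon_0$. Any succession of these rounds satisfies (C4). Starting with a $\xi$-state in $\mathcal K\setminus\{0\}$ and always using $\delta_1$ proves (i).

**The second run.** Start with a $\xi$-state in $\mathcal K$ of norm $\sqrt{a\alpha_1}$, and with $t$ at rest at $1$. In a round beginning at time $k$, use $\delta_1$ if the norm of the $\xi$-state is at most $\sqrt{a\alpha_k}$, and use $\delta_2$ otherwise.

The first choice expands this norm by at least $\gamma(\delta_1)r>1$, and the second at least halves it. All these factors are bounded above and away from zero. Since $\alpha_{k+1}/\alpha_k\to1$, the ratio of the norm to $\sqrt{a\alpha_k}$ at the beginnings of rounds stays between two positive constants independent of $a$.

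Consequently $\|w^k_\xi\|^2\le Ka\alpha_k$ at all times. At the first damping step of each round, also $\|w_\xi^k\|^2\ge ca\alpha_k$. Indeed, if the round starts from the $\xi$-state $\zeta$, the state at that step differs by a small multiple of $\|\zeta\|$ from the rest state $U\zeta$, and $\|U\zeta\|\ge\|\zeta\|$.

By (4) and (12), the $t$-component of $y^k$ changes at step $k$ by
$$G_k\Big(\frac{\lambda_{0,k}\|w_\xi^k\|^2}{2(\|w^k\|+w_t^k)}-a\alpha_kt^k\Big)\tag{13}$$
when $w_t^k>0$. Fix $Z>2$. As long as $t^k,w_t^k\in[1/(2Z),2Z]$, the $t$-component of $f^k$ is $O_Z(a\alpha_k)$. By (4) and $\sum_{l\le k}\rho^{k-l}\alpha_l\le K\alpha_k$, so are the $t$-components of $d^{k+1}$, $w^{k+1}-x^{k+1}$ and $y^{k+1}-x^{k+1}$.

For $a$ small in terms of $Z$, the sum of (13) over a round beginning at time $k$ therefore lies between
$$a\alpha_k(c/\bar t-K\bar t)\quad\text{and}\quad a\alpha_k(K/\bar t-c\bar t),\qquad\bar t=y_t^k.$$
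Here $c,K$ do not depend on $Z$ or $a$. Choose $Z$ so that the first expression is positive for $\bar t\le2/Z$ and the second is negative for $\bar t\ge Z/2$. Each round changes $\bar t$ by $O_Z(a)$. For small $a$, induction thus keeps $\bar t$ in $[1/Z,Z]$ and keeps $t^k,w_t^k$ in $[1/(2Z),2Z]$.

Hence $\|x^k\|\ge1/(2Z)$. All inertial terms are $O_Z(\sqrt{a\alpha_k})$, so (ii) holds for small $a$. ∎

For nonnegative boxes, a single active constraint with constant parameters already shows sharpness.

**Theorem 3.3.** *Use the notation of Proposition 3.2(i), and let $\lambda>2P^2/B$. Let $c_0$ and $\{\alpha_k\}$ be as in Theorem 3.2. There are a two-set problem with $H_1=H_2=\ell^2$ and $C_1=H_1$, and a run with*
$$\theta_k=(\tau_1,\dots,\tau_m),\qquad\lambda_{2,k}=\lambda,$$
*such that $x^*=0$, $\|x^k\|=1$ for all $k$, and (1) holds with $\eta_k=c_0\sqrt{\alpha_k}$. The weights $\lambda_{1,k}$ are arbitrary.*

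*Proof.* **The orbit.** Regard the complex space $L^2(\mathbb R,\frac12e^{-|s|}ds)$ as a real Hilbert space. It is isometric to $\ell^2$. The unit vectors $\varphi(t)=(s\mapsto e^{\mathrm ist})$ satisfy
$$\langle\varphi(t),\varphi(t')\rangle=\Phi(t-t'),\qquad\Phi(t)=\frac1{1+t^2}.$$
Given $\varepsilon>0$, put $\Delta_k=\vartheta\sqrt{\alpha_{k+k_0}}$ for $k\ge1-m$. Choose $k_0$ large, then $\vartheta>0$ small, and then $a>0$ small, so that for all relevant indices
$$|\Delta_{k+1}/\Delta_k-1|\le\varepsilon,\quad\Delta_k\le\varepsilon,\quad\sqrt2\,\Delta_{k-i}\le c_0\sqrt{\alpha_k}\ \ (1\le i\le m),\quad a\alpha_k\le\varepsilon\Delta_k^2.$$
Let $t_{k+1}=t_k+\Delta_k$ and $x^k=\varphi(t_k)$. Since $\|d^{k+1}\|\le\sqrt2\,\Delta_k$, rule (1) holds. Define $w^k$ by Step 1 and put $v^k=w^k-x^{k+1}$, that is,
$$v^k=\sum_i\tau_id^{k+1-i}-d^{k+1}-a\alpha_kx^k.$$
We must construct $F_2$ and $C_2\ni0$ with $\lambda g_2(w^k)=v^k$.

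Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in the time index $j$. For fixed integers $n,n'$, the expansion $\Phi(t)=1-t^2+O(t^4)$ gives
$$\langle d^{j+n},d^{j+n'}\rangle=\Delta_j^2(2+o(1)),\qquad\langle d^{j+n},x^j\rangle=\Delta_j^2(1-2n+o(1)).$$
Therefore
$$\|v^j\|^2=\Delta_j^2(2P^2+o(1)),\qquad\langle v^j,w^{j+n}\rangle=\Delta_j^2(B-2Pn+o(1)).\tag{14}$$
Since $\lambda B>2P^2$, the numbers $\beta_j=\langle v^j,w^j\rangle-\|v^j\|^2/\lambda$ are positive for small $\varepsilon$.

**A compatibility inequality.** Put $\omega=\lambda/P$ and
$$r_{jk}=\frac{\lambda(\langle v^j,w^k\rangle-\beta_j)}{\|v^j\|^2}=1+\frac{\lambda\langle v^j,w^k-w^j\rangle}{\|v^j\|^2}.$$
The function $(1-t)e^t$ increases strictly to $1$ on $(-\infty,0]$ and then decreases strictly. So we can choose $\kappa\in(0,1)$ greater than $(1-\omega n)e^{\omega n}$ for every integer $n\ne0$. We claim that, for small $\varepsilon$,
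$$r_{jk}\le\kappa e^{-\omega(k-j)}\qquad(j\ne k).\tag{15}$$
We first fix a large integer $L_0$, and then choose $\varepsilon$. The constants below depend on neither.

Suppose $n=j-k\ge L_0$. We have $\|v^j\|\ge P\Delta_j$, $\|w^{l+1}-w^l\|\le K\Delta_l$, and $\Delta_l\le e^{\omega(j-l)/2}\Delta_j$ for $l\le j$. Hence $r_{jk}\le1+Kne^{\omega n/2}\le\kappa e^{\omega n}$ for large $L_0$.

Suppose $k-j\ge L_0$, and put $t=t_k-t_j$. Then $t\ge\frac12L_0\max\{\Delta_j,\Delta_k\}$. All arguments of $\Phi$ that occur in $\langle v^j,w^k\rangle$ therefore equal $t(1+O(1/L_0))$. Both $\log\Phi$ and $\log|\Phi'|$ are Lipschitz functions of $\log t$ for $t>0$. With $\delta=\varepsilon+1/L_0$, the mean value theorem gives
$$\langle d^n,x^{n'}\rangle=\Delta_j|\Phi'(t)|(1+O(\delta)),\qquad\langle x^j,x^{n'}\rangle=\Phi(t)(1+O(\delta))$$
for $j+1-m\le n\le j+1$ and $k-m\le n'\le k$. The vector $w^k$ is a combination of these $x^{n'}$, with bounded coefficients whose sum is $1-a\alpha_k$. Thus
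$$\langle v^j,w^k\rangle=-\Delta_j|\Phi'(t)|(P+O(\delta))-a\alpha_j\Phi(t)(1+O(\delta))<0,$$
and so $r_{jk}<0$.

Finally, if $0<|k-j|<L_0$, then (14) gives $r_{jk}=1-\omega(k-j)+o(1)$. The choice of $\kappa$ completes the proof of (15).

**The problem.** Let $\mathbf e_0,\mathbf e_1,\dots$ be an orthonormal basis of $H_2$. For $j\ge1$, put $\mathbf n_j=\sqrt\kappa\,\mathbf e_0+\sqrt{1-\kappa}\,\mathbf e_j$ and $\gamma_j=\lambda e^{-\omega j}/\|v^j\|^2$. Define
$$F_2x=\frac1{\sqrt{1-\kappa}}\sum_{j\ge1}\gamma_j\langle v^j,x\rangle\mathbf e_j,\qquad C_2=\{u:\langle\mathbf n_j,u\rangle\le\gamma_j\beta_j\ \ \forall j\ge1\}.$$
Since $\Delta_{j+1}/\Delta_j\to1$, (14) gives $\sum_j\gamma_j^2\|v^j\|^2<\infty$. So $F_2$ is bounded. Also $F_2^*\mathbf n_j=\gamma_jv^j$ and $0\in C_2$.

For $u^k=F_2w^k-e^{-\omega k}\mathbf n_k$, inequality (15) yields
$$\langle\mathbf n_j,u^k\rangle-\gamma_j\beta_j=e^{-\omega j}r_{jk}-e^{-\omega k}\langle\mathbf n_j,\mathbf n_k\rangle\le0,$$
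with equality for $j=k$. Thus $u^k$ lies in $C_2$ and is the projection of $F_2w^k$ onto the $k$-th half-space. Hence $u^k=P_{C_2}F_2w^k$. It follows that $r_2(w^k)=e^{-\omega k}\mathbf n_k$ and $g_2(w^k)=v^k/\lambda$. Since $g_1=0$, the algorithm generates the prescribed orbit. ∎

We now return to the sign pattern used in [4].

**Proposition 3.3.** Let $\tau\ge0$, $\mu>0$ and $\theta_k\in[0,\tau]\times[-\mu,0]$. Conditions (C1), (C2), (C4) and (B) guarantee $x^k\to x^*$ for all problems and all such runs if and only if $\tau+\mu<1$.

*Proof.* Sufficiency follows from Proposition 3.2(ii) and Theorem 3.1. If $\tau+\mu\ge1$, shrink the box so that $\tau+\mu=1$ and $\tau<1$. Take $H=C_j=\mathbb R$, $F_j=I$ and $x^1=1$. Then all $g_j$ vanish.

Divide time into consecutive blocks, the $l$-th of length $L_l+3$, where $L_l=\lceil l^{1/4}\rceil$. In this block use the coefficients $(0,0),(0,0),(0,-\mu)$, followed by $L_l$ copies of $(\tau,0)$. Put $\alpha_k=(l+1)^{-1}$ at its first step and $\alpha_k=(l+1)^{-3/2}$ at its other steps. Then (C1) holds.

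The first two steps of a block erase all earlier increments. Every impulse response has $\ell^1$-norm at most $K$. The response to an impulse at the first step has total
$$1-\mu(1+\tau+\dots+\tau^{L_l})=\tau^{L_l+1}.$$
For small $a$, the iterates in a block are at most twice its initial iterate in absolute value. The block therefore multiplies its initial iterate by $1+O\big(a(\tau^{L_l}+l^{-5/4})\big)$. For small $a$, the product of these factors converges to a nonzero limit, so $x^k\not\to0$. The inertial terms in block $l$ are $O(1/l)=o(\sqrt{\alpha_k})$, so (B) holds. ∎

### 3.4. Application to image restoration problems

In the deblurring model of [4], $C_1=[0,255]^D$, $C_2=\{y\}$, and $F_2$ is the blurring matrix. Assume that $y\in F_2C_1$ and take $A=aI$ with $a>0$. Then $x^*$ is the feasible image of least norm. Our results give two guarantees; we report no numerical experiments.

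First, take $\lambda_{1,k}=\lambda_{2,k}=1/2$, $e^k=0$ and $\alpha_k=1/(k+1)$. Any coefficients $\theta_{1,k}\in[0,\tau_1]$ and $\theta_{2,k}\in[0,\tau_2]$ with $3\tau_1+5\tau_2<1$ give convergence to $x^*$, with no on-line rule.

Second, the inertial bounds used in [4] satisfy $\tau_k\le0.99$ and $\mu_k=(k+1)^{-2}$. The coefficients therefore eventually lie in an admissible box. With $\alpha_k=1/(k+1)$, the tolerance $(k+1)^{-1.01}$ can be replaced by $(k+1)^{-0.51}$, provided (C4) holds with $\lambda<2$. The total relaxation in the experiments of [4] tends to $1.55^2>2$, so it must be reduced for this guarantee to apply.

## 4. Conclusion

For every admissible coefficient set $\Theta$, the number $\Lambda(\Theta)$ is the relaxation threshold for strong convergence without an on-line rule, over all problems and runs satisfying Assumption 3.1. For $\Lambda(\Theta)<\lambda<2$, the tolerance $o(\sqrt{\alpha_k})$ suffices and cannot be replaced by $O(\sqrt{\alpha_k})$. For nonnegative boxes, both statements are sharp for the two-set problem. We have not settled convergence without an on-line rule at $\lambda=\Lambda(\Theta)$, or the exact threshold for signed coefficients when only two-set problems are allowed.

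## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numer. Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] G. López, V. Martín-Márquez, F. Wang, and H.K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, Art. no. 085004, 2012.

[4] T.P.A. Tran and T.T. Nguyen, "A relaxed inertial method for solving the split feasibility problem in Hilbert spaces," *TNU Journal of Science and Technology*, 2025, doi:10.34238/tnu-jst.11923.

[5] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, 2001.

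[6] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Anal.*, vol. 9, pp. 3–11, 2001.

[7] H. Attouch and A. Cabot, "Convergence of a relaxed inertial proximal algorithm for maximally monotone operators," *Math. Program.*, vol. 184, pp. 243–287, 2020.

[8] J.J. Maulén, I. Fierro, and J. Peypouquet, "Inertial Krasnoselskii–Mann iterations," arXiv:2210.03791.

[9] D. Cortild and J. Peypouquet, "Krasnoselskii–Mann iterations: inertia, perturbations and approximation," arXiv:2401.16870.

[10] O.S. Iyiola and Y. Shehu, "Convergence results of two-step inertial proximal point algorithm," *Appl. Numer. Math.*, vol. 182, pp. 57–75, 2022.

[11] C.C. Okeke, A. Adamu, and K.O. Okorie, "Strong convergence theorem involving two-step inertial technique without on-line rule for split feasibility problem," *J. Nonlinear Model. Anal.*, vol. 7, no. 4, pp. 1307–1331, 2025.

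[12] P.L. Combettes and L.E. Glaudin, "Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods," arXiv:1704.03563.

[13] J.C. Willems, "Dissipative dynamical systems. Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, pp. 57–95, 2016.

[15] A.B. Taylor, J.M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, pp. 307–345, 2017.
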